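# The communication cost of the Newton-step without a full reverse pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a chain of $m$ stages with states of dimension $\tau$ and controls of dimension $O(\tau)$, Graphical Newton can be run with $O(\tau^2)$ numbers crossing each link. It relies on a reverse pass that carries $\tau$ multipliers per link. We determine the cost of narrowing this pass, for schemes with a fixed schedule and piecewise-smooth real messages. Suppose that $\tau\ge2$, that each link carries at most $\tau-k$ numbers backward, where $k\ge1$, and that $\gamma$ numbers may be broadcast, with $\gamma+k\le mk/768$. The least forward traffic per link that yields the last block of the exact Newton-step is then
$$\Theta\big(m\tau^2k^2/(\gamma+k)\big).$$
Without broadcasts, withholding one multiplier therefore multiplies the traffic by $\Omega(m)$. For $m\ge\tau^2$, any fixed number of three or more forward passes needs memory $\Theta(\tau^2\sqrt m)$, while Gauss–Newton needs $O(\tau^2)$ in one pass. For large $\tau$, and backward traffic below a small constant times $\tau$, the lower bound also holds in bits, for randomized schemes that approximate the step of a convex quadratic.

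## 1. Introduction

The Newton-step of an optimal-control problem can be computed in time linear in the horizon (Pantoja, 1988; Dunn & Bertsekas, 1989). Srinivasan & Todorov (2021) extend this to general computational graphs. Their algorithm, *Graphical Newton*, obtains multipliers by reverse-mode *Automatic Differentiation* (AD), and then solves a sparse KKT system by passing messages on a tree-decomposition.

The Gauss–Newton direction used by iLQR (Li & Todorov, 2004) needs no multipliers. Its elimination can accompany the forward evaluation, as in a Kalman filter (Bell, 1994). One might hope to improve Graphical Newton in the same way, by condensing the graph before the multipliers are known, by compressing the reverse pass, or by replacing it with a few forward passes.

In this paper, we find the limits of all three improvements on chains, up to constant factors and in the message-passing model of Section 2.2. A summary of the early stages that is made without knowledge of the multipliers must be about as large as all their second derivatives together. Each missing multiplier costs $\Theta(m\tau^2)$ numbers of forward traffic. A broadcast channel reduces this cost in inverse proportion to its size.

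The related lower bounds that we know of address other questions. Martens et al. (2012) study the Hessian diagonal in bounded-depth circuits, and Dereziński et al. (2026) count matrix-vector products for linear systems. Smooth communication protocols go back to Abelson (1980) and Luo & Tsitsiklis (1991); see Blanc et al. (2026) for recent algebraic bounds. We use their idea of differentiating a protocol. However, no bound on unrestricted two-way communication across a link can exceed $O(\tau^2)$ here, since Graphical Newton achieves that.

The closest results in spirit are the square-root bounds for recognizing parenthesized strings by one-directional passes (Magniez et al., 2014; Chakrabarti et al., 2013; Jain & Nayak, 2014). We take from them the division of the input into blocks, and the chain-rule argument that selects a block about which little is fed back. Our contribution is a family of Newton-steps whose blocks remain hard until all $\tau$ multipliers can be sent, together with matching algorithms.

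## 2. Problem setup

### 2.1 Computational graph

Consider the chain
$$
J(u)=\sum_{i=0}^{m-1}\ell_i(x_i,u_i),\qquad x_{i+1}\leftarrow \mathtt f_i(x_i,u_i),
\tag{1}
$$
with smooth local functions, fixed $x_0$, states in $\mathbb R^\tau$ and controls in $\mathbb R^{4\tau}$. Smaller controls are padded with unused coordinates, each with loss $\frac12u^2$. This graph has a tree-decomposition of size $m$ and width $O(\tau)$.

Fix nominal controls at which $\partial^2J$ is positive definite. Put $F_i=\partial_x\mathtt f_i$ and $G_i=\partial_u\mathtt f_i$. Reverse-mode AD computes
$$
\lambda_m=0,\qquad \lambda_i=\partial_x\ell_i+F_i^{\mathsf T}\lambda_{i+1}.
\tag{2}
$$
Let $\mathcal H_i=\ell_i+\lambda_{i+1}^{\mathsf T}\mathtt f_i$. By Theorem 1 of Srinivasan & Todorov (2021), the Newton-step $\delta u=-(\partial^2J)^{-1}\partial J$ is given by the unique solution of
$$
\begin{aligned}
\delta x_{i+1}&=F_i\,\delta x_i+G_i\,\delta u_i,\\
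\nu_i&=\partial_x\ell_i+\partial^2_{xx}\mathcal H_i\,\delta x_i+\partial^2_{xu}\mathcal H_i\,\delta u_i+F_i^{\mathsf T}\nu_{i+1},\\
0&=\partial_u\ell_i+\partial^2_{ux}\mathcal H_i\,\delta x_i+\partial^2_{uu}\mathcal H_i\,\delta u_i+G_i^{\mathsf T}\nu_{i+1},
\end{aligned}
\tag{3}
$$
with $\delta x_0=0$ and $\nu_m=0$. Replacing $\mathcal H_i$ by $\ell_i$ defines the Gauss–Newton direction, whenever the resulting system is nonsingular.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_a$ for a standard basis vector. Implied constants are absolute, and logarithms are binary.

### 2.2 Message-passing schemes

Stage $i$ holds $\ell_i$, $\mathtt f_i$ and its nominal control. Stage $0$ also holds $x_0$.

**Definition 1 (Scheme).** A scheme follows a finite schedule that is fixed in advance. At each step, a prescribed stage sends one symbol to its successor, to its predecessor, or to a *board* that all stages can read. The symbol depends on the sender's data and on the symbols it has seen. At the end, the last stage outputs $\delta u_{m-1}$. We measure three quantities:

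- $\phi$, the number of symbols sent forward, averaged over the links;
- $\beta$, a bound on the number of symbols sent backward on each link;
- $\gamma$, a bound on the total number of symbols on the board.

Local computation and storage are free, and the number of sweeps is unrestricted. Asking for only one block of $\delta u$ strengthens the lower bounds.

In a *real scheme*, symbols are real numbers. Each symbol, and the output, is computed by a finite decision tree. The tree may use arbitrary $C^1$ operations with open domains, sign tests, and evaluations of the stage's own functions and their derivatives. The output must be exact.

In a *bit scheme*, symbols are bits. They may be arbitrary functions of the available information and of shared randomness.

### 2.3 Motivation

Once the multipliers are known, system (3) can be eliminated from left to right with messages of size $O(\tau^2)$ (Lemma 1). Hence $\beta=\tau$ and $\gamma=0$ permit $\phi=O(\tau^2)$. For Gauss–Newton the same holds with $\beta=0$.

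If the multipliers are unknown, eliminating a control inverts a matrix that depends affinely on $\lambda$. The message becomes a rational function of $\lambda$, and every stage can add poles to it. We ask whether some other encoding, helped by partial information from later stages, avoids this growth.

## 3. Newton with a narrow reverse pass

The following theorem answers this question.

**Theorem 1 (Trade-off).** *Let $\tau\ge2$ and $0\le\beta<\tau$. Put $k=\tau-\beta$, and suppose that $\gamma+k\le mk/768$. Among real schemes that are correct on every chain (1) with positive-definite Hessian, the least forward traffic is*
$$
\phi=\Theta\!\left(\frac{m\,\tau^2k^2}{\gamma+k}\right).
\tag{4}
$$
*The upper bound holds on every link.*

*Proof.* See Appendix A.2 for the upper bound, and Appendices B and C for the lower bound.

The threshold in $\beta$ is exact. With no board, $\beta=\tau$ gives $\phi=O(\tau^2)$, whereas $\beta=\tau-1$ gives $\phi=\Theta(m\tau^2)$. The backward symbols may be nonlinear and may be chosen over any number of rounds.

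Algorithm 1 attains (4). It runs the reverse pass on a $\beta$-dimensional subspace, and uses the board to complete the multipliers at a few places.

---

**Algorithm 1.** Narrow Graphical Newton

1. Divide the chain into $n=\lfloor\gamma/k\rfloor+1$ segments of nearly equal length.
2. Going forward, compute the states and choose $\tau\times\beta$ matrices $V_i$ of full column rank, with $\operatorname{range}(F_iV_i)\subseteq\operatorname{range}(V_{i+1})$.
3. Going backward, propagate the $\beta$ numbers $V_i^{\mathsf T}\lambda_i$.
4. At each stage, restrict $\lambda\mapsto\partial^2(\ell_i+\lambda^{\mathsf T}\mathtt f_i)$ to the $k$-dimensional affine space of values still possible for $\lambda_{i+1}$. Send this restriction, $V_i$ and the first derivatives to the end of the segment.
5. Taking the segments from last to first, evaluate (2) at the segment's end. Except in the first segment, write on the board the $k$ numbers that complete the multiplier at the segment's start.
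6. Eliminate (3) from left to right, one segment at a time.

---

### 3.1 Finite precision

Theorem 1 concerns exact answers and piecewise-smooth messages. When the backward links are narrower by a constant factor, the lower bound needs neither assumption.

**Theorem 2 (Bits).** *There are constants $c_0>0$ and $\tau_0$ with the following property. Let $\tau\ge\tau_0$, $\beta\le c_0\tau$ and $\gamma+\tau\le c_0m\tau$. Suppose that a bit scheme outputs the first coordinate of $\delta u_{m-1}$ to within $1/4$, with probability at least $2/3$. Then*
$$
\phi\,(\gamma+\tau)=\Omega(m\tau^4).
$$
*This holds even if the scheme is only required to work when $J$ is a strictly convex quadratic, the nominal controls are zero, and the local functions are quadratic with coefficients in $\frac12\mathbb Z$ of magnitude $(m\tau)^{O(1)}$.*

*Proof.* See Appendices B and D.

On these instances the Newton-step is the minimizer. Theorem 2 therefore also bounds the total traffic of any iterative method that finds the minimizer to this accuracy within the same budgets.

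## 4. Special cases

In this section $m$ exceeds a sufficiently large constant. The lower bounds hold for real schemes with $\tau\ge2$, and for the approximate bit schemes of Theorem 2 with $\tau\ge\tau_0$. The upper bounds count real numbers.

**Table 1.** Real numbers sent forward per link to obtain $\delta u_{m-1}$.

| Data flow | Gauss–Newton | Newton |
|---|---|---|
| $\tau$ numbers backward per link, no board | $O(\tau^2)$ | $O(\tau^2)$ |
| $\tau-1$ numbers backward per link, no board | $O(\tau^2)$ | $\Theta(m\tau^2)$ |
| One forward sweep, then one backward sweep | $O(\tau^2)$ | $\Theta(m\tau^3)$ |
| A fixed number $P\ge3$ of forward passes, $m\ge\tau^2$ | $O(\tau^2)$ | $\Theta(\tau^2\sqrt m)$ |

### 4.1 Backpropagation

Backpropagation makes a forward sweep and then a backward sweep, during which each stage outputs its part of the gradient. The Gauss–Newton direction can be computed in the same pattern.

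**Corollary 1.** *A scheme without a board that computes the Newton-step in this pattern sends $\Omega(m^2\tau^3)$ symbols forward in total, however large its backward messages are.*

*Proof.* The backward sweep cannot affect the output of the last stage. Delete it, and apply Theorem 1 or 2 with $\beta=\gamma=0$. ∎

This exceeds the number of entries of the dense Hessian by a factor of order $\tau$. Sending every local first and second derivative to the last stage attains the bound.

### 4.2 Forward passes only

Suppose that an algorithm reads the stages in the order $0,\dots,m-1$, does so $P$ times, and carries $S$ symbols of memory from each visit to the next. Forward-mode AD computes any one entry of the gradient or the Hessian with $P=1$ and $S=O(\tau)$.

**Corollary 2.** *Let $m\ge\tau^2$.*

1. *Computing $\delta u_{m-1}$ requires $PS=\Omega(\tau^2\sqrt m)$. For $P=1$ it requires $S=\Omega(m\tau^3)$.*
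2. *Three passes with $S=O(\tau^2\sqrt m)$ real numbers suffice. They use $O(m\tau^3)$ flops, apart from evaluating the local functions and their derivatives.*
3. *A bit algorithm that finds only the sign of the first coordinate of $\delta u_{m-1}$, with probability at least $2/3$, requires $PS=\Omega(\tau^2\sqrt m/\log^2m)$.*

*Proof.* Writing the memory on the board between passes gives a scheme with $\phi=PS$, $\beta=0$ and $\gamma=(P-1)S$. If $\gamma$ lies outside the range of the relevant theorem, then $PS=\Omega(m\tau)$, and $m\tau\ge\tau^2\sqrt m$. Otherwise
$$PS\,\big((P-1)S+\tau\big)=\Omega(m\tau^4).$$
This proves part 1. See Appendices A.3 and D.4 for parts 2 and 3. ∎

## 5. Discussion

In the model studied here, the reverse pass of Graphical Newton cannot be narrowed at all if the forward traffic and the board are to stay independent of the horizon. For real schemes, (4) gives the cost of each degree of narrowing. The obstruction comes from the curvature of the dynamics, which is the term that Gauss–Newton omits.

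These are bounds on communication and on memory under sequential access. They do not bound the flops of unrestricted algorithms. The memory bound does not cover checkpointing with random access to the stages (Griewank, 1992). Nor do the results exclude useful inexact steps based on multipliers from an earlier iteration.

Corollary 2 is tight for each fixed $P\ge3$. We have not determined the optimal memory when $P$ grows with $m$, or its dependence on $\tau$ when $P=2$.

## References

- Abelson, H. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.
- Bell, B. M. The iterated Kalman smoother as a Gauss–Newton method. *SIAM J. Optim.*, 4, 1994.
- Blanc, M., Dwivedi, P., Hansen, M. R. D., Limaye, N., and Mahajan, M. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.
- Chakrabarti, A., Cormode, G., Kondapally, R., and McGregor, A. Information cost tradeoffs for augmented index and streaming language recognition. *SIAM J. Comput.*, 42, 2013.
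- Chang, M.-C. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113, 2002.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Dunn, J. C. and Bertsekas, D. P. Efficient dynamic programming implementations of Newton's method for unconstrained optimal control problems. *J. Optim. Theory Appl.*, 63, 1989.
- Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1, 1992.
- Grothendieck, A. Éléments de géométrie algébrique IV, troisième partie. *Publ. Math. IHÉS*, 28, 1966.
- Impagliazzo, R., Moore, C., and Russell, A. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28, 2014.
- Jain, R. and Nayak, A. The space complexity of recognizing well-parenthesized expressions in the streaming model: the index function revisited. *IEEE Trans. Inf. Theory*, 60, 2014.
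- Li, W. and Todorov, E. Iterative linear quadratic regulator design for nonlinear biological movement systems. *ICINCO*, 2004.
- Luo, Z.-Q. and Tsitsiklis, J. N. On the communication complexity of solving a polynomial equation. *SIAM J. Comput.*, 20, 1991.
- Magniez, F., Mathieu, C., and Nayak, A. Recognizing well-parenthesized expressions in the streaming model. *SIAM J. Comput.*, 43, 2014.
- Martens, J., Sutskever, I., and Swersky, K. Estimating the Hessian by back-propagating curvature. *ICML*, 2012.
- Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 57, 1998.
- Pantoja, J. F. A. de O. Differential dynamic programming and Newton's method. *Int. J. Control*, 47, 1988.
- Srinivasan, A. and Todorov, E. Computing the Newton-step faster than Hessian accumulation. arXiv:2108.01219, 2021.

## A. Upper bounds

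### A.1 Forward elimination

**Lemma 1.** *Suppose that each stage knows its coefficients in (3), and that the system has a unique solution. Then one forward sweep yields $\delta u_{m-1}$, with $O(\tau^2)$ numbers per link and $O(\tau^3)$ flops per stage.*

*Proof.* Let $\mathcal R_i$ be the set of pairs $(\delta x_i,\nu_i)$ that extend to a solution of $\delta x_0=0$ and of the equations of the stages before $i$. This is a nonempty affine subspace of $\mathbb R^{2\tau}$, so at most $2\tau$ equations describe it.

Stage $i$ adjoins its own equations and obtains $\mathcal R_{i+1}$ by Gaussian elimination with pivoting on $O(\tau)$ variables. The last stage also imposes $\nu_m=0$. Every solution of its local system extends to a solution of (3), so the local system determines $\delta u_{m-1}$. ∎

### A.2 Algorithm 1

In step 2, stage $i$ can choose $V_{i+1}$ because $F_iV_i$ has rank at most $\beta$. Write $F_iV_i=V_{i+1}R_i$. By (2),
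$$
V_i^{\mathsf T}\lambda_i=V_i^{\mathsf T}\partial_x\ell_i+R_i^{\mathsf T}\big(V_{i+1}^{\mathsf T}\lambda_{i+1}\big).
$$
Step 3 thus sends $\beta$ numbers backward per link. Afterwards, stage $i$ knows an affine space of dimension $k$ that contains $\lambda_{i+1}$.

A packet in step 4 contains a parametrization of this space and $k+1$ matrices of order $O(\tau)$, together with $V_i$ and the first derivatives. Its size is $O(k\tau^2)$.

Once the last stage of a segment knows the multiplier that follows it, the packets determine all multipliers and all coefficients of (3) in the segment. If the segment starts at stage $i$, it writes the lexicographically first set of $k$ coordinates of $\lambda_i$ that determine $\lambda_i$ together with $V_i^{\mathsf T}\lambda_i$. Stage $i-1$ knows $V_i$ and $V_i^{\mathsf T}\lambda_i$, so it recovers $\lambda_i$. The recursion starts from $\lambda_m=0$, and Lemma 1 gives step 6.

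The board holds $(n-1)k\le\gamma$ numbers. Each link carries at most $\lceil m/n\rceil$ packets and $O(\tau^2)$ other numbers. Since $(\gamma+k)/(2k)\le n\le m$, the upper bound in (4) follows. ∎

### A.3 Three forward passes

We use a sequential form of two-level checkpointing. Divide the chain into $O(\tau\sqrt m)$ segments of length at most $\lceil\sqrt m/\tau\rceil$. Collect these into $O(\sqrt m)$ groups of at most $\tau$ consecutive segments.

On any interval, (2) defines an affine map from the final multiplier to the initial one. This map can be accumulated while reading forward, with $O(\tau^2)$ memory and $O(\tau^3)$ flops per stage.

1. In the first pass, store the map of each group. At the end, compute the multipliers at all group boundaries.
2. In the second pass, store the maps of the segments of the current group. At the end of the group, replace them by the multipliers at its segment boundaries.
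3. In the third pass, store the first and second derivatives of the current segment. At its end, recover its multipliers and advance the elimination of Lemma 1.

The group maps, the stored multipliers and the stored derivatives each occupy $O(\tau^2\sqrt m)$ numbers. The segment maps occupy $O(\tau^3)$, which is within the same bound because $m\ge\tau^2$. This proves Corollary 2(2). ∎

## B. Hard instances

Both lower bounds use the same chain. Given an integer $1\le n\le m/3$, put $L=\lfloor m/(3n)\rfloor$, so that $L\ge m/(6n)$.

The chain ends with $n$ *blocks*. Each consists of $L$ write stages, $L$ idle stages and one read stage, in this order. All earlier stages are idle. The initial state and the nominal controls are zero.

**Idle stages** have $x\leftarrow x$ and no loss.

**Write stages** have a control $w$ and hold symmetric matrices $T^0,\dots,T^\tau$. For a fixed matrix $B$, they have
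$$
x\leftarrow x+Bw+\tfrac12\big(w^{\mathsf T}T^cw\big)_{c\in[\tau]},\qquad \ell=\tfrac12w^{\mathsf T}T^0w.
$$
For the $i$-th write stage of block $j$, put $H_{ji}(\mu)=T^0+\sum_c\mu_cT^c$.

**Read stages** have scalar controls $(\zeta,\xi)$. They hold $\mu,h,v\in\mathbb R^\tau$, where $h$ has first coordinate $1$ and $v$ has first coordinate $0$. The next state is $\zeta\mathbf e_1$, and
$$
\ell=\mu^{\mathsf T}x+\xi+\tfrac12\big(\xi+(\mu+v)^{\mathsf T}x\big)^2+\tfrac12\big(\zeta-h^{\mathsf T}x\big)^2.
$$

A subscript $j$ on these quantities denotes the block. The first coordinate of the last control is $\zeta_n$.

**Lemma 2.** *If every $H_{ji}(\mu_j)$ is positive definite, then so is $\partial^2J$, and*
$$
\delta\zeta_n=\sum_{j=1}^n g_j,\qquad g_j=\sum_{i=1}^Lh_j^{\mathsf T}B\,H_{ji}(\mu_j)^{-1}B^{\mathsf T}v_j.
\tag{5}
$$

*Proof.* The state entering read stage $j$ has linear part $\bar x_j=\zeta_{j-1}\mathbf e_1+\sum_iBw_{ji}$, where $\zeta_0=0$. Make the invertible linear change of variables
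$$
\xi_j'=\xi_j+(\mu_j+v_j)^{\mathsf T}\bar x_j,\qquad \zeta_j'=\zeta_j-h_j^{\mathsf T}\bar x_j.
$$
Since $v_j^{\mathsf T}\mathbf e_1=0$, the second-order Taylor polynomial of $J$ becomes
$$
\sum_j\Big[\sum_i\big(\tfrac12w_{ji}^{\mathsf T}H_{ji}(\mu_j)w_{ji}-v_j^{\mathsf T}Bw_{ji}\big)+\xi_j'+\tfrac12\xi_j'^2+\tfrac12\zeta_j'^2\Big].
$$
It is strictly convex. At its minimizer, $w_{ji}=H_{ji}(\mu_j)^{-1}B^{\mathsf T}v_j$ and $\zeta_j'=0$. Since $h_j^{\mathsf T}\mathbf e_1=1$, this gives $\zeta_j=\zeta_{j-1}+g_j$. ∎

A *middle link* of a block is a link between its last write stage and its read stage. Let $\phi_e$ denote the forward traffic on link $e$.

**Lemma 3.** *Let $\iota_1,\dots,\iota_n\ge0$ have sum at most $\gamma$. Then some block $j$ has $\iota_j\le2\gamma/n$ and a middle link $e$ with $\phi_e\le12\phi$.*

*Proof.* At least $n/2$ blocks satisfy the first inequality. Together they have at least $nL/2\ge m/12$ middle links. The total forward traffic is at most $m\phi$. ∎

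Once $e$ is chosen, we call the stages before it *upstream* and the others *downstream*. Let $Y$ be the contents of the board, and let $\Pi$ be the backward symbols on $e$. Every symbol that the upstream side receives from the downstream side is recorded in $(Y,\Pi)$.

## C. Lower bound for real schemes

We first choose the write stages so that a block remains sensitive to many of their parameters under any $\tau-1$ constraints on its read stage. We then show that the board and the backward links impose at most that many constraints on some block.

### C.1 Sensitivity of a block

Choose $2\tau$ linear forms on $\mathbb R^\tau$ of which any $\tau$ are independent. For example, take $\omega_s(\mu)=\sum_cs^{c-1}\mu_c$ for $s\in[2\tau]$.

Let $(\pi(\alpha),\psi_\alpha)$, for $\alpha\in[3\tau]$, enumerate the following pairs of an index and a linear form:
$$
(1,\mu_a),\qquad(a,\omega_a),\qquad(a,\omega_{\tau+a}),\qquad a\in[\tau].
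$$
Take $w=(p,q)\in\mathbb R^{3\tau}\times\mathbb R^\tau$ and $Bw=\sum_\alpha p_\alpha\mathbf e_{\pi(\alpha)}+q$. Omitting the block index, set
$$
H_i(\mu)=\begin{pmatrix}\operatorname{diag}_\alpha\big(i+\psi_\alpha(\mu)\big)&-C_i\\-C_i^{\mathsf T}&I\end{pmatrix},\qquad (C_i)_{\alpha b}=\sum_cA_{ic\alpha b}\,\mu_c.
$$

The write stages of a block hold the array $A$. Its read stage holds $z=(\mu,h,v)$, which has $3\tau-2$ free coordinates. The matrices $H_i(\mu)$ are positive definite when $A$ and $\mu$ are small.

The block's contribution to (5) is a rational function $g(A,z)$. Differentiating the inverse gives
$$
\frac{\partial g}{\partial A_{ic\alpha b}}(0,z)=\frac{\mu_c}{i+\psi_\alpha(\mu)}\,\big(h_{\pi(\alpha)}v_b+v_{\pi(\alpha)}h_b\big).
\tag{6}
$$

**Lemma 4.** *Let $0\le t\le\tau-1$. Let $Z$ be an irreducible subvariety, of codimension at most $t$, of the open subset of $\mathbb C^{3\tau-2}$ where the denominators in (6) are nonzero. Suppose that $v$ does not vanish identically on $Z$. Then the restrictions of the functions (6) to $Z$ span a space of dimension at least $L\tau^2(\tau-t)/32$.*

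*Proof.* We use the following observation. If $y_1,\dots,y_r$ are algebraically independent over $\mathbb C$, then the functions
$$
y_c/(i+y_a),\qquad i\in[L],\quad a,c\in[r],
\tag{7}
$$
are linearly independent over $\mathbb C$. Indeed, in a linear relation, the residue along $y_a=-i$ is a homogeneous linear form that vanishes on a hyperplane missing the origin. Such a form is zero.

Put $k'=\tau-t\ge1$. Let $\mathbb K\subseteq\mathbb C(Z)$ be the field generated over $\mathbb C$ by the coordinates of $\mu$, and let $r$ be its transcendence degree. Since $\dim Z\ge2\tau-2+k'$, we have $r\ge k'$.

*Case $r\ge\tau/4$.* The coordinates of $h$ contribute at most $\tau-1$ to the transcendence degree of $\mathbb C(Z)$, and those of $\mu$ at most $\tau$. The coordinates of $v$ therefore have transcendence degree at least $k'-1$ over $\mathbb K$. As $v\not\equiv0$, at least $\max(1,k'-1)\ge k'/2$ of them are linearly independent over $\mathbb K$.

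For the pairs $(1,\mu_a)$, the function (6) is $v_b\,\mu_c/(i+\mu_a)$. Apply (7) to a transcendence basis of $\mathbb K$ chosen among the coordinates of $\mu$, and multiply by the independent coordinates $v_b$. This gives at least $Lr^2k'/2\ge L\tau^2k'/32$ independent functions.

*Case $r<\tau/4$.* All but at most $r-k'<\tau/4-1$ of the $2\tau-2$ free coordinates of $(h,v)$ form an algebraically independent set over $\mathbb K$. Also, $\mu$ is not constant on $Z$, so at most $\tau-1$ of the forms $\omega_s$ are constant there.

Let $\mathcal I$ consist of those $a\in\{2,\dots,\tau\}$ for which both $h_a$ and $v_a$ lie in the independent set, and at least one of $\omega_a,\omega_{\tau+a}$ is nonconstant. Then
$$
|\mathcal I|>(\tau-1)-(\tau/4-1)-(\tau-1)/2>\tau/4.
$$
The elements $h_av_b+v_ah_b$, for $a\le b$ in $\mathcal I$, are linearly independent over $\mathbb K$. There are at least $\tau^2/32$ of them.

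Fix such a pair. Let $y_1$ be a nonconstant member of $\{\omega_a,\omega_{\tau+a}\}$, and extend it to a transcendence basis $y_1,\dots,y_r$ of $\mathbb K$ that consists of linear forms in $\mu$. The span of (6) contains
$$
\frac{y_c}{i+y_1}\,(h_av_b+v_ah_b),\qquad i\in[L],\quad c\in[r].
$$
By (7), these $Lr$ functions are independent. The spaces obtained from different pairs form a direct sum, so the total dimension is at least $Lr\tau^2/32\ge Lk'\tau^2/32$. ∎

A scheme may behave specially at $A=0$, so we need the same conclusion at a generic point.

**Lemma 5.** *There is a dense open set of real pairs $(A,z)$ with the following property. If $Z$ is a $C^1$ submanifold through $z$ of codimension $t\le\tau-1$, on which all $H_i$ are invertible, then*
$$
\dim\operatorname{span}\{\partial_Ag(A,z'):z'\in Z\}\ge L\tau^2(\tau-t)/32.
$$

*Proof.* Fix $t$, and let $r$ be the largest integer strictly below the claimed bound. Let $\mathcal U$ be the Zariski-open set of complex pairs $(A,z)$ at which all $H_i$ are invertible. Let $\mathrm{Gr}$ be the Grassmannian of $r$-dimensional subspaces of the complex space of arrays $A$. Consider the closed set
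$$
\mathcal X=\{(A,z,E)\in\mathcal U\times\mathrm{Gr}:\partial_Ag(A,z)\in E\}
$$
and its projection $(A,z,E)\mapsto(A,E)$.

Chevalley's theorem states that, for a morphism of finite type, the local dimension of the fibre through a point is an upper semicontinuous function of the point (Grothendieck, 1966, Théorème 13.1.3). The points of $\mathcal X$ where this dimension is at least $3\tau-2-t$ therefore form a closed set. Its image $\mathcal B_t$ in $\mathcal U$ is closed, because $\mathrm{Gr}$ is projective.

The values of a vector-valued function span a space of the same dimension as its coordinate functions do. By Lemma 4, $\mathcal B_t$ therefore contains no point with $A=0$ and $v\ne0$. Hence $\mathcal B_t$ lies in a proper algebraic subset, and the real points of $\mathcal U\setminus\bigcup_t\mathcal B_t$ form a dense open set.

Suppose that the conclusion fails at one of these points. Then $Z$ lies in a fibre of the projection. The real points of a complex variety of dimension $s$ form a semialgebraic set of dimension at most $s$, which contains no $C^1$ manifold of larger dimension. The fibre thus has local dimension at least $3\tau-2-t$ at $z$. This puts $(A,z)$ in $\mathcal B_t$, a contradiction. ∎

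### C.2 Proof of the lower bound in Theorem 1

Take $n=\lfloor4\gamma/k\rfloor+1$. Then $2\gamma/n\le k/2$ and $n\le4(\gamma+k)/k\le m/192$, so $L\ge64$. Write $X_j=(A_j,z_j)$ for the parameters of block $j$.

**A smooth branch.** Start with a nonempty open set of parameters on which Lemma 2 applies. Take the sign tests in their order of execution. Each tested quantity is continuous on the current open set. It therefore either vanishes identically or has a fixed nonzero sign on a smaller nonempty open set.

After finitely many restrictions, all outcomes are fixed, and we freeze them. Every symbol is now a $C^1$ function of its sender's parameters and of the symbols the sender has seen.

The rank of a continuous matrix function is locally constant on a dense open set. We may therefore choose a point $X^0$ at which all the Jacobians of $Y$ and $(Y,\Pi)$ used below have locally constant rank, for every block and link. We also require each $X_j^0$ to satisfy Lemma 5.

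**Choice of block.** Put $\rho_j=\operatorname{rank}\partial_{X_{\ge j}}Y$, with $\rho_{n+1}=0$. The numbers $\iota_j=\rho_j-\rho_{j+1}$ are nonnegative and sum to at most $\gamma$. Choose $j$ and $e$ by Lemma 3, and hold $X_{<j}$ fixed at $X^0_{<j}$.

With $W=(Y,\Pi)$, define
$$
\begin{aligned}
t_A&=\operatorname{rank}\partial_{(A_j,z_j,X_{>j})}W-\operatorname{rank}\partial_{(z_j,X_{>j})}W,\\
t_z&=\operatorname{rank}\partial_{(z_j,X_{>j})}W-\operatorname{rank}\partial_{X_{>j}}W.
\end{aligned}
$$
These are nonnegative integers. Since $\Pi$ has at most $\beta$ entries,
$$
t_A+t_z\le\iota_j+\beta\le\tau-k/2.
\tag{8}
$$
In particular, $t_z\le\tau-1$.

**What the upstream side cannot distinguish.** Hold $A_j=A_j^0$. By the constant rank theorem,
$$
\mathcal N=\{(z_j,X_{>j}):W=W(X^0)\}
$$
is a $C^1$ manifold near the chosen point. Its projection to $z_j$ has rank $3\tau-2-t_z$. The image therefore contains a $C^1$ submanifold $Z$ through $z_j^0$ of codimension $t_z$. At every point of $\mathcal N$, the upstream side has the same data and receives the same symbols.

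**What the upstream side sends.** Run the upstream stages with $A_j=A$, feeding them the downstream symbols of the run at $X^0$. Let $\sigma(A)$ list the symbols that they send across $e$ or write on the board. We claim that
$$
\operatorname{rank}\partial\sigma(A_j^0)\le\phi_e+t_A.
\tag{9}
$$

The forward symbols account for $\phi_e$ rows. For the other rows, consider the directions $\dot A$ that extend to a vector $(\dot A,\dot z_j,\dot X_{>j})$ in the kernel of $\partial W$. They form a subspace of codimension $t_A$. Along such a vector, all incoming symbols and all board symbols have zero derivative. By the chain rule, the board rows of $\partial\sigma$ annihilate $\dot A$. These rows thus have rank at most $t_A$, which proves (9).

**Conclusion.** Let $\dot A\in\ker\partial\sigma(A_j^0)$. At any point of $\mathcal N$, vary $A_j$ in the direction $\dot A$ and leave all other parameters fixed. We show by induction along the schedule that every symbol passing between the two sides has zero derivative.

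For an upstream symbol, the direct dependence on $A_j$ is a row of the same matrix $\partial\sigma(A_j^0)$, and the earlier incoming symbols have zero derivative. For a downstream symbol, the data are unchanged, and the earlier incoming symbols again have zero derivative.

The output therefore has zero derivative as well. By (5), $\partial_Ag(A_j^0,z)\cdot\dot A=0$ for every $z\in Z$. All these gradients thus lie in the row space of $\partial\sigma(A_j^0)$. Lemma 5, (8) and (9) give
$$
\phi_e+\tau\ \ge\ L\tau^2(\tau-t_z)/32\ \ge\ L\tau^2k/64.
$$
Since $L\ge64$ and $\tau\ge2$, it follows that $\phi_e\ge L\tau^2k/128$. Finally, $\phi\ge\phi_e/12$ and $L\ge m/(6n)\ge mk/(24(\gamma+k))$. This is the lower bound in (4). ∎

## D. Lower bound for bit schemes

The argument follows Appendix C, with mutual information in place of rank. Within one block it is a rectangle argument of the kind used in asymmetric communication complexity (Miltersen et al., 1998).

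### D.1 An integer encoded in the Newton-step

Put $d=\lfloor(\tau-1)/4\rfloor$, assume $d\ge200$, and let $M=24md^7$. In each block, the write stages hold bits $A_{iacb}$, for $i\in[L]$ and $a,c,b\in[d]$. The read stage holds
$$
z=(s,\kappa,\eta)\in\{0,\dots,L\}^d\times\{0,1\}^d\times\{0,1\}^d.
$$

Split the state into its first coordinate and four groups of $d$ coordinates, leaving any others unused. With $w=(p,q)\in\mathbb R^d\times\mathbb R^d$, set
$$
Bw=(\mathbf 1^{\mathsf T}p,0,0,0,q),\qquad \mu=\big(0,(s_a^2)_a,s,\kappa,-M\eta\big),\qquad v=-\mu,\qquad h=\mathbf e_1,
$$
and
$$
H_i=\begin{pmatrix}D_i&-C_i\\-C_i^{\mathsf T}&MI\end{pmatrix},\qquad D_i=\operatorname{diag}_a\big(1+M(i-s_a)^2\big),\qquad (C_i)_{ab}=\sum_cA_{iacb}\kappa_c.
$$

Expanding $(i-s_a)^2$ expresses $H_i$ as an affine function of the first three groups of $\mu$. This defines the matrices $T^c$, with $T^1=0$. Since also $\mu+v=0$, the objective is quadratic.

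We have $D_i\succeq I$ and $\|C_i\|\le d^2$, so $H_i$ is positive definite. By Lemma 2 the objective is strictly convex, and the instance has the form stated in Theorem 2.

Let $\chi(s)\in\{0,1\}^{L\times d}$ have entry $(i,a)$ equal to $1$ exactly when $s_a=i$. Put $\Phi(z)=\chi(s)\otimes\kappa\otimes\eta$.

**Lemma 6.** *The integer $N=\sum_j\langle A_j,\Phi(z_j)\rangle$ satisfies $|\delta\zeta_n-N|\le1/8$.*

*Proof.* A write stage contributes $\mathbf 1^{\mathsf T}p$ to (5), where
$$
p=D_i^{-1}C_iq,\qquad q=\eta+C_i^{\mathsf T}p/M.
$$
Thus $\|q-\eta\|\le d^4\|q\|/M$. This gives $\|q\|\le2\sqrt d$, and then $\|q-\eta\|\le2d^{9/2}/M$.

Let $\Sigma_i$ be the diagonal matrix formed from row $i$ of $\chi(s)$. Then $\|D_i^{-1}-\Sigma_i\|\le1/M$, and
$$
|\mathbf 1^{\mathsf T}p-\mathbf 1^{\mathsf T}\Sigma_iC_i\eta|\le\sqrt d\,\big(2d^{13/2}+d^{5/2}\big)/M\le3d^7/M.
$$
The terms $\mathbf 1^{\mathsf T}\Sigma_iC_i\eta$ sum to $N$ over all write stages, of which there are at most $m$. ∎

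Rounding an answer with error at most $1/4$ therefore recovers $N$, and in particular its parity.

### D.2 Two facts over $\mathbb F_2$

**Lemma 7.** *If $E$ is an $\mathbb F_2$-subspace of dimension less than $Ld^3/3$, then $\Pr[\Phi(z)\in E]<4\cdot2^{-d/4}$ for uniform $z$.*

*Proof.* Suppose that the set of such triples $z$ has density at least $\varepsilon=4\cdot2^{-d/4}$. At least a fraction $\varepsilon/2$ of the values $s$ have fibres of density at least $\varepsilon/2$. Let the corresponding vectors $\chi(s)$ span a space of dimension $r$.

Some $r$ coordinates determine every vector of this space. Suppose that $r_a$ of them lie in column $a$. The map $\chi$ is injective, and each column of $\chi(s)$ contains at most one $1$. The number of these values $s$ is therefore at most $\prod_a(r_a+1)\le(1+r/d)^d$. It follows that $1+r/d\ge2^{-1/4}(L+1)$, and hence $r\ge2Ld/3$.

For each such $s$, at least a fraction $\varepsilon/4$ of the values $\kappa$ have $\eta$-fibres of density at least $\varepsilon/4$. A subset of $\mathbb F_2^d$ of density at least $\varepsilon/4=2^{-d/4}$ spans at least $3d/4$ dimensions.

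Choose $r$ independent vectors $\chi(s)$. For each, choose at least $3d/4$ independent values $\kappa$, and for each of these at least $3d/4$ independent values $\eta$. The resulting tensors are independent and lie in $E$. There are at least $3Ld^3/8$ of them, a contradiction. ∎

The next lemma is a form of the inequality of Chang (2002), with the entropy proof of Impagliazzo et al. (2014). Call a vector $y$ *predictable* on a set $R\subseteq\mathbb F_2^K$ if $\langle A,y\rangle$ takes some value with probability greater than $3/5$ for uniform $A\in R$.

**Lemma 8.** *If $|R|\ge2^{K-\Delta}$, the predictable vectors span at most $35\Delta$ dimensions.*

*Proof.* Extend $r$ independent predictable vectors to a basis. Each of their inner products with $A$ has entropy less than $1-1/35$, and each of the others has entropy at most $1$. Subadditivity gives $K-\Delta\le K-r/35$. ∎

### D.3 Proof of Theorem 2

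Take $n=\lfloor400\gamma/d\rfloor+1$. If $c_0$ is small enough, then $n\le m/3$ and $\beta\le d/200$.

Draw the blocks $X_j=(A_j,z_j)$ independently and uniformly. Fix the randomness of the scheme so that it finds the parity of $N$ with probability at least $2/3$ over the blocks.

The numbers $\iota_j=I(X_j;Y\mid X_{<j})$ sum to at most $\gamma$. Choose $j$ and $e$ by Lemma 3, and put $W=(X_{<j},Y,\Pi)$. Then
$$
I(X_j;W)\le\iota_j+\beta\le d/100.
\tag{10}
$$
Put $\Delta=\phi_e+d+1$, and suppose for a contradiction that $35\Delta<Ld^3/3$.

**A partition.** Given a value of $W$ and an array $A$, run the upstream stages on $(X_{<j},A)$, feeding them the downstream symbols recorded in $W$. Label $A$ by $\bot$ if their board symbols disagree with $Y$. Otherwise, label it by the string that they send across $e$.

There are at most $2^{\phi_e+1}$ labels. Let $R$ be the set of arrays with the same label as $A_j$. Let $\mathcal E$ be the event that $R$ has density less than $2^{-\Delta}$, or that $\Phi(z_j)$ is predictable on $R$.

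**The event is rare.** Suppose first that $X_j$ is drawn independently of $W$. A union bound over the labels shows that $R$ has density less than $2^{-\Delta}$ with probability at most $2^{-d}$. For any larger class, Lemmas 7 and 8 bound the probability that $\Phi(z_j)$ is predictable by $4\cdot2^{-d/4}$. Under this product distribution, $\mathcal E$ thus has probability at most $2^{3-d/4}$.

For any two distributions $\mathbb P$ and $\mathbb Q$, data processing gives
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-1.
$$
Apply this to the true joint distribution of $(X_j,W)$ and the product of its marginals. By (10), and since $d\ge200$,
$$
\Pr[\mathcal E]\le\frac{d/100+1}{d/4-3}<\frac1{15}.
$$

**Conclusion.** In a true run the label is not $\bot$. Condition on $W$, the label, $z_j$ and $X_{>j}$. By induction along the schedule, an array in place of $A_j$ produces the same board and the same symbols on $e$ exactly when it belongs to $R$. Hence $A_j$ is conditionally uniform on $R$.

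The output, the event $\mathcal E$ and the contributions of the other blocks are all fixed by this conditioning. Outside $\mathcal E$, the parity is therefore correct with probability at most $3/5$. The total success probability is less than $3/5+1/15=2/3$, a contradiction.

Thus $\phi_e\ge Ld^3/105-d-1\ge Ld^3/200$. Since $\phi\ge\phi_e/12$, $L\ge m/(6n)$ and $n=O((\gamma+\tau)/\tau)$, we obtain $\phi(\gamma+\tau)=\Omega(m\tau^4)$. ∎

### D.4 The sign of the step

In the last read stage of the instances of Appendix D.1, replace the final square by $\frac12(\zeta-h^{\mathsf T}x+\theta)^2$, where $\theta\in\mathbb Z+\frac12$. The objective remains quadratic, and $\delta\zeta_n$ decreases by $\theta$. By Lemma 6, its sign tells whether $N>\theta$.

Since $0\le N\le md^3$ and $\tau^2\le m$, the last stage can find $N$ by binary search with $O(\log m)$ comparisons. It decides each comparison by the majority of $O(\log m)$ independent runs of the sign algorithm.

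This gives a bit scheme that recovers $N$ with probability at least $2/3$, with $\beta=0$ and $\phi,\gamma=O(PS\log^2m)$. Applying Theorem 2 as in the proof of Corollary 2(1) yields $PS\log^2m=\Omega(\tau^2\sqrt m)$. This proves Corollary 2(3). ∎
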